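# Approximation Schemes for Multiprocessor Real-Time Synchronization with One Critical Section per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frame-based real-time tasks on $M$ identical processors, where each task has at most one critical section, guarded by a binary semaphore. The dependency graph approach of Chen, von der Brüggen, Shi and Ueter approximates the minimum makespan within $2+\epsilon-\frac{1+\epsilon}{M}$. We improve this ratio to $1+\epsilon$ under semi-partitioned scheduling and under global preemptive scheduling, each measured against its own optimum. The numbers of processors and semaphores are part of the input, and no extra processors are used. Under semi-partitioned scheduling, with or without preemption of subjobs, the running time is polynomial for every fixed $\epsilon$. We prove that its exponent must depend on $\epsilon$ unless FPT $=$ W[1]. Under global preemptive scheduling, the number of arithmetic operations is linear in the number of tasks for every fixed $\epsilon$.

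## 1 Introduction

Real-time tasks that share data use semaphores to keep their critical sections apart. A multiprocessor scheduler must then decide both the order in which each semaphore is granted and the allocation of the processors. Most locking protocols determine this order at run time; see the survey by Brandenburg [2].

Chen, von der Brüggen, Shi and Ueter [4] proposed to compute the order offline. They considered frame-based tasks with one critical section each, called the *TS-OCS* problem, and proved it strongly NP-hard under every scheduling paradigm. Their dependency graph approach orders the critical sections so that the critical path is short, and then applies list scheduling. This gives a semi-partitioned schedule with approximation ratio $2+\epsilon-\frac{1+\epsilon}{M}$ [4, Theorem 8]. They also showed that the graph with the shortest critical path can lose a factor of $2-\frac1M$, even with its best semi-partitioned schedule.

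The approach was later extended to periodic tasks [17], to partitioned scheduling heuristics [18], and to several critical sections per task [3]. To our knowledge, the ratio for TS-OCS has not been improved.

Better ratios are known in special cases. With one processor per task, the problem reduces to single-machine scheduling with release and delivery times [4], for which Hall and Shmoys [8] gave a polynomial-time approximation scheme (PTAS). Without non-critical sections and without preemption, it is known as scheduling with many shared resources. For that problem, Hebrard et al. [9] obtained the ratio $\frac{2M}{M+1}$. Deppert et al. [5] obtained $\frac32$, as well as approximation schemes that either assume a constant $M$ or use $\lfloor(1+\epsilon)M\rfloor$ processors.

This leaves two questions about the general problem:

- *Is a loss of a factor near 2 inherent in multiprocessor synchronization?*
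- *Does migration change how efficiently the problem can be approximated?*

**Contribution:** We answer both for frame-based tasks with at most one critical section each.

- We give a PTAS under semi-partitioned scheduling, for arbitrary numbers of processors and semaphores (Theorem 2). The input may specify which subjobs can be preempted.
- We give a linear-time approximation scheme under global scheduling, where every subjob may be preempted and may migrate (Theorem 3).
- We show that semi-partitioned and partitioned scheduling admit no scheme with running time $f(1/\epsilon)|I|^{O(1)}$ unless FPT $=$ W[1], where $|I|$ is the input size. The Exponential Time Hypothesis (ETH) also excludes $f(1/\epsilon)|I|^{o(1/\epsilon)}$ (Theorem 1).

We use several established techniques: deadline guessing and processor configurations [10], time stretching [1], the choice of a length threshold by averaging [16], and the trimming of dynamic programs [11].

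The usual averaging argument makes the subjobs of intermediate length negligible in *total volume*. That is not enough here, since they may still occupy one semaphore for the whole frame. Our main step, Lemma 2, makes them negligible relative to the *spare capacity available at the same time*, during almost the whole frame.

## 2 System Model

### 2.1 Task Model

We follow [4]. There are $N$ tasks, all released at time 0, and $M$ identical processors. Task $\tau_i=(C_{i,1},A_{i,1},C_{i,2})$ consists of three *subjobs*, executed in this order: a non-critical *head*, a *critical section*, and a non-critical *tail*. We write $p_j$ for the length of subjob $j$.

A critical section holds its semaphore exclusively from its start to its completion, also while it is preempted. The tasks that use one semaphore form a *class*. A task without a critical section gets a private semaphore. A subjob of length zero takes its turn on its processor and semaphore like any other.

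### 2.2 Scheduling Strategies

In a *semi-partitioned* schedule, each subjob runs on a single processor. The input marks each subjob as preemptable or non-preemptable. This covers the preemptive model, the model with non-preemptive subjobs, and the model of [4] in which only tails are preempted. A *partitioned* schedule also keeps the three subjobs of each task on one processor. In a *global* schedule, every subjob may be preempted and resumed on any processor. Schedules have finitely many preemptions.

Shortening subjobs does not increase the optimal makespan. Lengthening a subjob by $x$ increases it by at most $x$. Indeed, if the subjob completes at time $t$, we can postpone by $x$ all later execution, except for the non-preemptable subjobs in progress at $t$.

### 2.3 Scheduling Theory

We use two classical results.

- **Wrap-around rule** (McNaughton [14]). Independent jobs of length at most $L$ and total length at most $ML$ can be scheduled in $[0,L]$ on $M$ processors with preemption and migration. The schedule is found in linear time.
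- **Assignment rounding** (Lenstra, Shmoys and Tardos [13]). Suppose items of size at most $\delta$ are assigned fractionally to bins. Then each item can be assigned to one bin that held a positive fraction of it, so that no bin's load grows by more than $\delta$.

### 2.4 Approximation Metrics

$\mathrm{OPT}$ is the minimum makespan under the strategy considered. An approximation ratio $\alpha$ gives a speedup factor $\alpha$ for meeting a common deadline under that strategy.

A ratio near 1 is only possible if each strategy is compared with its own optimum. For $M+1$ tasks $(1,0,0)$, the semi-partitioned optimum is $\frac{2M}{M+1}$ times the global one. The analysis in [4] bounds this gap by $2-\frac1M$ for all instances. Hence our semi-partitioned schedules are also within $(1+\epsilon)(2-\frac1M)$ of the global optimum.

For the algorithms, let $\epsilon\le 1/8$ be a power of two. It suffices to reach the ratio $1+O(\epsilon)$. The notation $O_\epsilon(\cdot)$ hides factors that depend only on $\epsilon$. Put $R=8/\epsilon^5$, and let $\nu$ be the largest power of two with
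$$\nu\le\min\{\epsilon^{2R+2},\ \epsilon^2/(3N)\}.$$
Thus $1/\nu=O_\epsilon(N)$. We call an instance *normalized* if

- every length is a positive multiple of $\nu/\epsilon$ and is at most 1,
- the critical sections of each class have total length at most 1, and
- all subjobs have total length at most $M$, and $M\le N$.

**Lemma 1.** *Consider semi-partitioned or global scheduling. Suppose a procedure for normalized instances either fails or returns a feasible schedule, and returns one of makespan $1+O(\epsilon)$ whenever $\mathrm{OPT}\le1$. Then $O(1/\epsilon)$ calls give the ratio $1+O(\epsilon)$ for arbitrary instances.*

*Proof.* More than $N$ processors are never needed. Let $LB$ be the maximum of the total length divided by $M$, the largest subjob length, and the largest total length of the critical sections of a class. Clearly $LB\le\mathrm{OPT}$.

List scheduling [7] in three phases gives $\mathrm{OPT}\le4LB$: first the heads, then the critical sections with each class as one block, then the tails. So one of the values $D=(1+i\epsilon)LB$, $0\le i\le 3/\epsilon$, satisfies $\mathrm{OPT}\le D\le(1+\epsilon)\mathrm{OPT}$.

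For each value, scale time so that $D=1-\epsilon$, and round every length up to a positive multiple of $\nu/\epsilon$. This adds at most $3N\nu/\epsilon\le\epsilon$ in total. The result is normalized, and its optimum is at most 1 if $D$ was feasible. Return the best schedule found, with the original lengths restored. ∎

## 3 Plan-Based Approach for Multiprocessor Synchronization

Our semi-partitioned algorithm has two steps. The first computes a *plan*, which places long subjobs on a time grid and reserves processor capacity for the short ones. The second converts the plan into a schedule.

A *scale* is a number $\lambda=\epsilon^{2k}$ with $1\le k\le R$. Given a scale, put
$$\delta=\epsilon\lambda,\qquad \eta=\epsilon^2\lambda .$$
Time is divided into closed *cells* of length $\lambda$, and cells into closed *slots* of length $\eta$. A subjob is *long* if $p_j\ge\delta$, and *short* otherwise. Two intervals *overlap* if their intersection has positive length.

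**Definition 1.** Let $T\le2$ be a multiple of $\lambda$. A **plan** with horizon $T$ gives each subjob $j$ a closed interval $W_j\subseteq[0,T]$ of positive length, called its *window*, as follows.

- The window of a long subjob is a union of slots. The subjob also gets a processor and, for each slot of $W_j$, an *amount* in $[0,\eta]$ that is a multiple of $\eta^2/2$. Its amounts sum to at least $p_j$. If it is non-preemptable, they all equal $\eta$.
- The window of a short head or tail is a cell.
- The window of a short critical section lies in one cell, and its endpoints are multiples of $\nu$. It has length at least $p_j$ or contains an endpoint of that cell.

A short subjob *belongs to* the cell that contains its window. A long subjob *cuts* a cell $u$ if its window has an endpoint in the interior of $u$.

A processor is *open* in $u$ if none of its long subjobs cuts $u$, and none of its non-preemptable long subjobs has a window containing $u$. A class is *special* in $u$ if one of its long subjobs cuts $u$ and one of its short critical sections belongs to $u$. We write

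- $V_u$ for the total length of the short subjobs that belong to $u$,
- $q_u$ for the number of classes that are special in $u$, and
- $\ell_{m,u}$ for the sum of the amounts on processor $m$ in $u$.

**Definition 2.** A plan is **valid** if the following hold.

- **(P1)** Within each task, each window ends no later than the next one begins.
- **(P2)** The windows of the critical sections of a class do not overlap.
- **(P3)** The amounts on each processor in each slot sum to at most $\eta$.
- **(P4)** Every cell $u$ satisfies
$$V_u+2\lambda q_u\ \le\sum_{m\text{ open in }u}(\lambda+3\delta-\ell_{m,u}).$$

The short critical sections of a special class may have to run at precise times inside the cell. The term $2\lambda q_u$ reserves enough capacity to serve each such class at any moment of the cell.

## 4 Computational Complexity and Lower Bounds

We first show that the exponent in the running time of a semi-partitioned scheme has to grow with $1/\epsilon$.

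**Theorem 1.** *Consider the TS-OCS makespan problem under semi-partitioned or partitioned scheduling, with or without preemption of subjobs. Let $f$ be any computable function.*

1. *No $(1+\epsilon)$-approximation scheme runs in time $f(1/\epsilon)|I|^{O(1)}$, unless FPT $=$ W[1].*
2. *No such scheme runs in time $f(1/\epsilon)|I|^{o(1/\epsilon)}$, unless ETH fails.*

*Proof.* In Multidimensional Subset Sum, we are given $v_1,\dots,v_n,b\in\mathbb Z_{\ge0}^d$ in unary. The question is whether $\sum_{c\in S}v_c=b$ for some set $S$. This problem is W[1]-hard with parameter $d$ [6].

Put $b'=\sum_cv_c-b$, which we may assume is nonnegative, and $Q=\|b\|_1+\|b'\|_1$. Define
$$w_g=d+g\ \ (1\le g\le d),\quad H=2d+1,\quad X=6d+2,\quad D=2X+H.$$
We use $M=Q+n+2$ processors and the following classes.

- Class $c\le n$ has two *blockers*, $(0,X,0)$ and $(0,X+H,0)$. For each $g$, it has $v_{c,g}$ *carriers* $(X-w_g,0,X-w_g)$ of type $g$.
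- The front class has a *guard* $(H,2X,0)$ and $Q$ *fillers*. These are $b_g$ tasks $(w_g,0,1)$ for each $g$, and $\|b'\|_1$ tasks $(H,0,1)$.
- The rear class has a guard $(0,2X,H)$ and $Q$ fillers. These are $b'_g$ tasks $(1,0,w_g)$ for each $g$, and $\|b\|_1$ tasks $(1,0,H)$.

There are $N=2n+3Q+2$ tasks. Finally, replace each zero length by $1/(6N)$, which adds at most $\frac12$ in total.

**If a solution $S$ exists,** there is a partitioned schedule without preemption of subjobs whose makespan is at most $D+\frac12$. It suffices to reach $D$ before the zeros are replaced.

Give one processor to each guard and one to each pair of blockers. The shorter blocker of class $c$ runs first exactly when $c\in S$. For $c\in S$, each carrier of type $g$ shares a processor with a front filler $(w_g,0,1)$ and a rear filler $(1,0,H)$. This processor executes:

1. the front filler's head in $[0,w_g]$, followed by its critical section;
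2. the carrier in $[w_g,2X-w_g]$, with its critical section at time $X$;
3. the two unit-length subjobs, which finish by $2X$ since $w_g\ge2$;
4. the rear filler's critical section at time $2X$, followed by its tail.

For $c\notin S$, use the mirror image in time, with fillers $(H,0,1)$ and $(1,0,w_g)$. Every filler is used exactly once, and no critical section falls inside another of its class.

**Conversely,** take a semi-partitioned schedule with makespan less than $D+1$, possibly with preemptions. The two blockers of a class hold its semaphore for a total time of at least $D$. So the critical section of every carrier lies between them. Let $S$ be the set of classes whose shorter blocker comes first.

The critical section of a front filler precedes that of the front guard, since otherwise the filler's tail ends at $D+1$ or later. Hence all $Q+1$ heads of the front class finish before $H+1$. Call them *openers*. Each has length at least $d+1=(H+1)/2$, so they run on distinct processors.

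Call the following $M$ subjobs *anchors*: the carrier heads, the earlier blocker section of each class, and the two guard sections. Each has length at least $X-2d=4d+2$. Anchors of the first two kinds finish before $X+H+1=8d+4$, so no two of them share a processor. A guard section and any other anchor have total length at least $2X+4d+2\ge D+1$. Thus every processor has exactly one anchor.

An earlier blocker section of length $Y$ finishes before $Y+1$. The same holds for the rear guard section, with $Y=2X$. These $n+1$ anchors cannot share a processor with an opener. Each of the other $Q+1$ processors therefore has exactly one opener.

A carrier head of type $g$ from a class in $S$ finishes before $X+1$. Its opener thus has length at most $w_g$. Counting openers gives, for every $g$,
$$\sum_{c\in S}\sum_{i\le g}v_{c,i}\le\sum_{i\le g}b_i .$$
Reversing time gives the same inequality for the complement of $S$ and for $b'$. The two left sides have the same sum as the two right sides. So equality holds for every $g$, and $\sum_{c\in S}v_c=b$.

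A scheme run with $\epsilon=1/(2D+2)=1/(28d+12)$ distinguishes the two cases. This proves part 1.

For part 2, ETH implies that for some $s>0$, 3-SAT with $r$ clauses cannot be solved in time $O(2^{sr})$ [12]. The textbook reduction to Subset Sum [15] produces $O(r)$ numbers with $O(r)$ decimal digits, whose sums involve no carries. Splitting the digits into $d$ blocks gives an equivalent $d$-dimensional instance with entries $2^{O(r/d)}$. For fixed $d$, our task set then has size $2^{O(r/d)}r^{O(1)}$. A scheme with exponent $o(1/\epsilon)=o(d)$ would solve 3-SAT in time $O(2^{sr})$ for a sufficiently large constant $d$. ∎

## 5 Algorithm to Construct a Plan

In this section the instance is normalized. We show that a short valid plan exists whenever $\mathrm{OPT}\le1$, and then explain how to find it.

### 5.1 Choice of the Scale

Take a semi-partitioned schedule of makespan at most 1, and multiply all times by $1+5\epsilon$. Subjob $j$ now receives $(1+5\epsilon)p_j$ units of service. Its first $\epsilon p_j$ units and its last $\epsilon p_j$ units are its two *pads*. The *span* of a portion of service is the smallest closed time interval containing it.

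At scale $\lambda$, a subjob is *medium* if $\epsilon\lambda\le p_j<\lambda/\epsilon$. For a cell $u$, define:

- $n_u$, the number of pads of medium subjobs whose span lies in the interior of $u$;
- $F_u$, the total processor time in $u$ spent on pads of subjobs that are not medium.

The cell is *good* if $F_u\ge3\lambda n_u$, and *bad* otherwise.

**Lemma 2.** *For some scale, the bad cells have total length at most $\epsilon$.*

*Proof.* Among the pads being served at time $t$, let $\rho_\lambda(t)$ be the fraction whose subjobs are medium at scale $\lambda$. Set it to zero if no pad is being served. A subjob is medium at no more than one scale, so $\sum_\lambda\rho_\lambda(t)\le1$. The schedule ends by time 2. Hence some scale satisfies
$$\int\rho_\lambda(t)\,dt\le 2/R=\epsilon^5/4. \tag{1}$$

Fix this scale and a bad cell $u$, so that $n_u\ge1$. For $t\in u$, let $e(t)$ count those of its $n_u$ pads that are served at $t$. Let $e'(t)$ count the pads of non-medium subjobs served at $t$. Each of the $n_u$ pads has between $\eta$ and $\lambda$ units of service. Therefore
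$$\int_ue\ge n_u\eta,\qquad \int_u(e+e')\le n_u\lambda+F_u\le4\lambda n_u .$$
We have $e\le n_u$ and $e\le\rho_\lambda\cdot(e+e')$, so $e^2\le n_u\rho_\lambda\cdot(e+e')$. The Cauchy–Schwarz inequality gives
$$(n_u\eta)^2\le n_u\Big(\int_u\rho_\lambda\Big)\Big(\int_u(e+e')\Big)\le4\lambda n_u^2\int_u\rho_\lambda .$$
Thus every bad cell contributes at least $\eta^2/(4\lambda)=\epsilon^4\lambda/4$ to (1). There are at most $\epsilon/\lambda$ bad cells. ∎

### 5.2 Existence of a Valid Plan

**Lemma 3.** *If $\mathrm{OPT}\le1$, then for some scale there is a valid plan with horizon at most $1+8\epsilon$.*

*Proof.* We use the stretched schedule and the scale of Lemma 2.

**Step 1: long subjobs.** Every long subjob keeps its processor.

If $j$ is medium, the span of each pad has length at least $\eta$ and so contains a slot boundary. Choose one in each span, and choose a cell boundary whenever the span contains one. These two points are the endpoints of $W_j$.

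If $p_j\ge\lambda/\epsilon$, consider the $\epsilon p_j$ units of service just after the first pad and the $\epsilon p_j$ units just before the second pad. The span of each portion contains a cell boundary. Use these two boundaries as endpoints. This window contains no service from the pads of $j$.

In both cases, $W_j$ lies between the start and the completion of $j$ and contains at least $(1+\epsilon)p_j$ units of its service. Let the amount in each slot of $W_j$ be the service there, rounded down to a multiple of $\eta^2/2$. There are at most $2/\eta$ slots, so the loss is at most $\eta\le\epsilon p_j$. The amounts of a non-preemptable subjob all equal $\eta$, and (P3) holds.

**Step 2: short critical sections.** The *work* of a short subjob is its service outside its pads. It totals at least $p_j$. Let $S_u$ be the total work of all short subjobs in cell $u$.

Distribute each short critical section over the cells in proportion to its work. Assignment rounding then puts it into one cell in which it has work. The total length assigned to a cell exceeds the work of the short critical sections in that cell by at most $\delta$.

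Suppose $j$ is assigned to $u$. Take the interval from its start to its completion, and round both endpoints inward to multiples of $\nu$. Since $\epsilon p_j\ge\nu$, this interval still contains all work of $j$. Let $W_j$ be its intersection with $u$, which has positive length. If $W_j$ contains no endpoint of $u$, it is the whole rounded interval and has length at least $p_j$.

The windows defined so far satisfy (P1) and (P2). We claim that every good cell satisfies
$$S_u+2\lambda q_u\le\sum_{m\text{ open in }u}(\lambda-\ell_{m,u}). \tag{2}$$

A long subjob can cut $u$ only if one of its pads is counted in $n_u$. So $q_u\le n_u$, and at most $n_u$ processors have a subjob that cuts $u$. Any other processor that is not open serves one long subjob throughout $u$, within that subjob's window. It contributes nothing to $S_u+F_u$.

The processor time counted in $S_u$, that counted in $F_u$, and that counted in the amounts are disjoint. Hence the right side of (2) is at least
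$$S_u+F_u-\lambda n_u\ge S_u+2\lambda n_u,$$
which proves the claim.

**Step 3: bad cells.** Replace each bad cell $u$ by three consecutive copies $u^-,u^0,u^+$. All work of short subjobs in $u$, and all windows of short critical sections in $u$, go to $u^0$.

For a long subjob whose window overlaps $u$, place the part in $u$ as follows. It keeps its amounts and its position relative to the cell.

| The window contains | Its part in $u$ goes to |
|---|---|
| both endpoints of $u$ | all three copies |
| only the left endpoint | $u^-$ |
| only the right endpoint | $u^+$ |
| neither endpoint | $u^-$ for a head, otherwise $u^+$ |

Every window remains an interval. Each copy contains a subset of what $u$ contained, so (P2) and (P3) still hold.

For (P1), it suffices to consider consecutive windows $W,W'$ of one task that both overlap $u$. Then $W$ misses the right endpoint of $u$, and $W'$ misses the left one. If $W$ is the window of a head, it goes to $u^-$. Otherwise $W'$ is the window of a tail and goes to $u^+$. The order is preserved in both cases.

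Inequality (2) holds in $u^-$ and $u^+$ because its left side is zero. No subjob cuts $u^0$, so no class is special there. A processor that is not open in $u^0$ served one long subjob throughout $u$. All of the work $S_u$ was therefore done on open processors, and (2) holds in $u^0$ too.

**Step 4: short heads and tails.** Add two empty cells at each end, and number all cells from 1. Let $h_u\le M\lambda$ be the work of short heads in cell $u$.

For a short head $j$, let $v(j)$ be the first cell overlapped by the window of its critical section. Before Step 3, all work of $j$ preceded that window. It now lies in cells numbered at most $v(j)+1$.

Set $h_1=h_2=M\lambda$. For every $v$ that occurs as some $v(j)$, the short heads with $v(j)\le v$ have total length at most
$$\sum_{3\le u\le v+1}h_u\le\sum_{u\le v-1}h_u. \tag{3}$$
Lay these heads end to end on a line, in order of $v(j)$. Divide the line into consecutive half-open pieces of lengths $h_1,h_2,\dots$. Give each head, as its window, the cell whose piece contains its starting point. By (3), this cell precedes $v(j)$, as (P1) requires. Cell $u$ receives heads of total length at most $h_u+\delta$, and none if $h_u=0$.

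Treat short tails symmetrically, using the last two cells. In the four added cells put $S_u=M\lambda$. All processors are open there, so (2) holds.

Now $V_u\le S_u+3\delta$ in every cell, and $V_u=0$ if $S_u=0$. If $S_u>0$, then (2) shows that some processor is open, and it supplies the additional $3\delta$. So (P4) follows from (2).

Since $\lambda\le\epsilon^2$, the horizon is at most $(1+5\epsilon+\lambda)+2\epsilon+4\lambda\le1+8\epsilon$. ∎

### 5.3 Dynamic Programming

**Lemma 4.** *For a given scale and horizon, we can find a valid plan, or decide that none exists, in time polynomial in $N$ for fixed $\epsilon$.*

*Proof.* The *profile* of a long subjob consists of its window, its amounts, and whether it is preemptable. There are $O_\epsilon(1)$ profiles. A *mode* of a task specifies profiles for its long subjobs and windows for its short ones, subject to Definition 1 and (P1). Each task has $O_\epsilon(N^2)$ modes.

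We replace (P2) by two conditions for each class and slot. Both concern the critical-section windows of that class that overlap the slot.

- Their intersections with the slot have total length at most $\eta$.
- Each endpoint of the slot lies in at most one of them.

These conditions follow from (P2). Conversely, suppose they hold. A window strictly inside a slot is that of a short critical section and has length at least $p_j$. We can place all such windows back to back, in the part of the slot that the other windows leave free. This establishes (P2). It preserves (P1), because the endpoints of head and tail windows are slot boundaries. It does not affect (P3) or (P4).

For each class, process its tasks one at a time and record all attainable values of the following counters:

- the number of long subjobs of each profile;
- for each cell, the total length of the short subjobs and the number of short critical sections that belong to it;
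- for each slot, the length and the two endpoint counts in the conditions above.

There are $O_\epsilon(1)$ counters. They are additive over tasks, and each takes $O_\epsilon(N^2)$ values. So this takes polynomial time.

At the end of a class, discard the states that violate the two conditions. Each remaining state determines the cells in which the class is special. A second dynamic program, over the classes, finds all attainable combinations of the profile counts and the values $V_u$ and $q_u$.

It remains to assign long subjobs to processors. Under (P3), a processor has at most $2/\delta$ long subjobs. Hence only $O_\epsilon(1)$ multisets of profiles can occur on one processor. Each multiset determines the processor's loads and the cells in which it is open. Enumerate how many processors use each multiset. For each of the $(M+1)^{O_\epsilon(1)}$ choices, test whether some attainable combination has the same profile counts and satisfies (P4). ∎

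## 6 Algorithm to Schedule a Plan

**Lemma 5.** *A valid plan with horizon $T$ can be converted, in polynomial time for fixed $\epsilon$, into a semi-partitioned schedule on $M$ processors with makespan at most $(1+6\epsilon)T$. Only preemptable subjobs are preempted.*

*Proof.* Add a margin of length $3\delta$ at both ends of every cell $u$. This gives an *extended cell* $\hat u$ of length $\lambda+6\delta$. Define a strictly increasing time map by
$$\varphi(i\lambda)=i(\lambda+6\delta),\qquad \varphi(i\lambda+t)=\varphi(i\lambda)+3\delta+t\quad(0<t<\lambda).$$
For $W_j=[r,r']$, put $\hat W_j=[\varphi(r),\varphi(r')]$. These intervals still satisfy (P1) and (P2). Each has length at least $p_j$, because the image of a window shorter than $p_j$ includes a margin.

**Long subjobs.** A non-preemptable long subjob starts at the beginning of $\hat W_j$. Its processor is not open in any cell that $W_j$ overlaps.

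If a processor is not open in $u$, it executes the amounts of its preemptable subjobs slot by slot, between the margins of $\hat u$. By (P3), no conflict arises.

If processor $m$ is open in $u$, its amounts there come from preemptable subjobs whose windows contain $u$. They may be executed anywhere in $\hat u$. We only have to leave $\ell_{m,u}$ units of time for them.

**Start times of short subjobs.** Fix a cell $u$, and let $L=\lambda+5\delta\le2\lambda$. We place the short subjobs of $u$ as non-overlapping intervals on an auxiliary half-line. A subjob placed at $[y,y+p_j)$ starts at offset $y\bmod L$ in $\hat u$ and runs without interruption. It ends within $\hat u$, since $p_j<\delta$. This rule has the following property.

> (∗) Subjobs placed within a common interval of length at most $L$ do not run at the same time.

To see this, let $y+p\le y'$ and $y'+p'\le y+L$. If $\lfloor y/L\rfloor=\lfloor y'/L\rfloor$, the two subjobs keep their order. Otherwise the floors differ by one, and the second subjob ends no later than the first starts.

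Give the special classes the intervals $[iL,(i+1)L)$ for $0\le i<q_u$. In the interval of its class, place each short critical section $j$ so that it starts at the beginning of $\hat W_j$. Its offset is below $\lambda+3\delta$, so it fits. These placements do not overlap, by (P2).

From position $q_uL$ on, lay out all other short subjobs of $u$ without gaps, keeping the critical sections of each class consecutive. Everything lies in $[0,V_u+2\lambda q_u)$.

**Processors of short subjobs.** Divide the half-line into consecutive half-open pieces, one of length $\lambda+3\delta-\ell_{m,u}$ for each open processor $m$. By (P4), these pieces cover all starting points. Each subjob runs on the processor whose piece contains its starting point.

The subjobs given to $m$ lie in an interval of length $\lambda+4\delta-\ell_{m,u}\le L$. By (∗), they do not conflict. They also leave at least $\ell_{m,u}$ units of $\hat u$ free, as required.

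**Precedence and mutual exclusion.** Every subjob runs within $\hat W_j$, except possibly a short critical section $j$ whose class is not special in its cell $u$.

Consider the windows of its head, its tail, and the long critical sections of its class. None of them has an endpoint in the interior of $u$. By (P1) and (P2), none contains $u$. So these subjobs run entirely before or entirely after $\hat u$, with the head before and the tail after. Short critical sections of other cells also run outside $\hat u$.

Finally, consider the short critical sections of this class in $u$. At most two of their windows contain an endpoint of $u$. Their total length is therefore at most $\lambda+2\delta\le L$. They were placed consecutively, so (∗) gives mutual exclusion. ∎

We can now state the main result.

**Theorem 2.** *The TS-OCS makespan problem under semi-partitioned scheduling admits a PTAS. The number of processors, the number of semaphores, and the set of preemptable subjobs are part of the input.*

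*Proof.* For a normalized instance, apply Lemma 4 to every scale and every horizon at most $1+8\epsilon$. If $\mathrm{OPT}\le1$, a valid plan is found, by Lemma 3. Lemma 5 converts it into a schedule of makespan at most $(1+6\epsilon)(1+8\epsilon)$. Lemma 1 completes the proof. ∎

The order of the critical sections in this schedule defines a dependency graph in the sense of [4], and the schedule respects that graph. The lower bound $2-\frac1M$ in [4] is thus a cost of selecting the graph by its critical path length. For fixed $\epsilon$, a graph that loses only $1+\epsilon$ can be found in polynomial time.

## 7 Global Scheduling

With migration, it is enough to control the total load in each slot. An error in this load can be absorbed by lengthening the slot, which allows a faster algorithm.

Take a normalized instance. In this section we choose the slot length $\eta$ from $\epsilon^2,\epsilon^3,\dots,\epsilon^{1+1/\epsilon}$. The corresponding intervals $(\eta,\eta/\epsilon]$ are disjoint. So for one choice, the heads and tails with lengths in this interval total at most $\epsilon M$.

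Each of these subjobs has length at most $\epsilon$. The wrap-around rule schedules the heads in an initial interval of length $\epsilon$ and the tails in a final one. We remove them from the instance. For the rest we use $K=(1+\epsilon)/\eta+2$ slots, so that $K\eta\le1+2\epsilon$.

**Definition 3.** A **$\theta$-table** gives each remaining subjob $j$ a nonnegative amount in each slot, with sum at least $p_j$. A subjob *uses* the slots in which its amount is positive. We require:

- **(G1)** Within each task, every slot used by a subjob strictly precedes every slot used by the next subjob.
- **(G2)** Any two critical sections of a class can be ordered so that the last slot of the first is no later than the first slot of the second.
- **(G3)** In each slot, every amount is at most $\theta\eta$, the critical sections of each class total at most $\theta\eta$, and all amounts total at most $\theta\eta M$.

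**Lemma 6.** *A $\theta$-table yields a global schedule of the remaining subjobs with makespan at most $\theta K\eta$, using $O_\epsilon(N)$ operations.*

*Proof.* Bucket-sort the critical sections of each class by first slot, breaking ties by last slot. By (G2), the last slot of each is no later than the first slot of the next.

In every slot, join the critical-section amounts of a class into one job, in this order. Each other amount is a job of its own. By (G3), the wrap-around rule schedules these jobs in time $\theta\eta$. Execute the parts of a joined job in chronological order during the time it receives. This gives mutual exclusion, and (G1) gives precedence. ∎

**Lemma 7.** *If $\mathrm{OPT}\le1$, there is a $(1+\epsilon)$-table in which every amount of subjob $j$ is a multiple of $\epsilon\eta p_j$ and is at most $p_j$.*

*Proof.* Stretch an optimal schedule by $1+\epsilon$ and place it in slots $2,\dots,K-1$. Take the service in each slot as the amount. Then (G2) and (G3) hold with $\theta=1$.

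For a head with $p_j>\eta/\epsilon$, delete its amount in the first slot of its critical section. It loses at most $\eta<\epsilon p_j$.

The other heads have length at most $\eta$. Let $h_x\le M\eta$ be their total amount in slot $x$, and set $h_1=M\eta$. For $v\ge2$, those whose critical section begins by slot $v$ have total length at most
$$\sum_{2\le x\le v}h_x\le\sum_{x<v}h_x .$$
Lay these heads on a line in order of the first slots of their critical sections. Divide the line into pieces of lengths $h_1,h_2,\dots$, and take the intersections with the pieces as the new amounts. Treating the tails symmetrically gives a 1-table.

Scale the amounts of each subjob down to sum to $p_j$, and round them up to multiples of $\epsilon\eta p_j$. They remain at most $p_j$, since $1/(\epsilon\eta)$ is an integer. The slots used do not change. By normalization, (G3) now holds with $\theta=1+\epsilon$. ∎

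**Theorem 3.** *The TS-OCS makespan problem under global preemptive scheduling admits a $(1+\epsilon)$-approximation that uses $O_\epsilon(N)$ arithmetic operations. The numbers of processors and semaphores are part of the input.*

*Proof.* A *mode* of a task is a choice of amounts of the form in Lemma 7. The amounts must cover each subjob, satisfy (G1), and each be at most $(1+\epsilon)\eta$. There are $O_\epsilon(1)$ modes per task.

Let $Z$ be a set of tasks from one class. Let $B_Z$ be the total length of its critical sections, and $P_Z$ that of all its subjobs. The *state* of a choice of modes for $Z$ consists of:

- the set of pairs (first slot, last slot) of its critical sections;
- the vector of critical-section loads, in $[0,B_Z]^K$;
- the vector of total loads, in $[0,P_Z]^K$.

The sets of pairs determine whether two choices that each satisfy (G2) also satisfy it jointly.

Start with single tasks. In round $i=1,2,\dots$, merge the current sets in pairs, carrying over one set if their number is odd. For a merged set $Z$, form all combinations of the retained choices that satisfy (G2). Divide each critical-section load coordinate into intervals of length $\epsilon\eta B_Z/(2i^2)$, and each total load coordinate into intervals of length $\epsilon\eta P_Z/(2i^2)$. Retain one choice for each set of pairs and each resulting box.

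Put $\sigma_i=\sum_{k\le i}1/(2k^2)<1$. Both $B_Z$ and $P_Z$ are additive. By induction, after round $i$ every choice satisfying (G2) has a retained representative with the same set of pairs. The representative's two load vectors are larger by at most $\sigma_i\epsilon\eta B_Z$ and $\sigma_i\epsilon\eta P_Z$ per coordinate.

When a class is complete, discard the choices with a critical-section load above $(1+2\epsilon)\eta$. If $\mathrm{OPT}\le1$, the representative of the table in Lemma 7 survives, since $B_Z\le1$.

Next, merge the classes in the same way, recording only total loads. Here round 1 only trims each class's list, and merging starts in round 2. Each of the two phases adds at most $\epsilon\eta M$ to the total load of a slot. So some retained choice is a $(1+3\epsilon)$-table. By Lemma 6, the full schedule has makespan at most $(1+3\epsilon)(1+2\epsilon)+2\epsilon$.

In each phase, round $i$ has $O(N/2^i)$ merges in total. A merge costs $O_\epsilon(i^{8K})$ operations, with choices stored by back pointers. The series $\sum_i i^{8K}/2^i$ converges, so the total is $O_\epsilon(N)$. Lemma 1 completes the proof. ∎

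## 8 Conclusion

For frame-based tasks with at most one critical section each, our findings are as follows.

- The factor near 2 is not inherent. For every fixed $\epsilon>0$, the ratio and speedup factor $1+\epsilon$ are achievable in polynomial time under both semi-partitioned and global preemptive scheduling, each relative to its own optimum.
- Migration within subjobs makes approximation easier. Global scheduling has a linear-time scheme. Under ETH, the exponent of a semi-partitioned or partitioned scheme cannot be $o(1/\epsilon)$.
- Two questions remain. We have no PTAS for partitioned scheduling, since our construction moves the short subjobs of a task independently. Also, the exponent of our semi-partitioned scheme is doubly exponential in a polynomial of $1/\epsilon$, far above the lower bound. Neither of our schemes is intended for practical use in its present form.
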